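# A One-Inequality Convergence Proof for the Spectral Bundle Method with Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg and Kiwiel proved that their spectral bundle method with bounds, run with a fixed weight and without stopping, drives the objective to its infimum. The iterates converge to a minimizer if there is one, and tend to infinity in norm otherwise. We derive this theorem, for the same algorithm and with no additional assumption, from one inequality for one Lyapunov function. The inequality holds at descent steps, null steps and inner iterations alike, and is verified by expanding two squares. The proof also covers inexact null steps.

**Key Words.** Spectral bundle method, proximal bundle method, semidefinite programming, Lyapunov function.

**MSC 2020.** 90C25; Secondary 90C22, 65K05.

## 1 Introduction

A semidefinite program whose feasible matrices have constant trace $a>0$ can be treated through the eigenvalue problem

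$$\min_{y\in\mathbb R^m,\ y_{\mathcal I}\ge0}\ a\lambda_{\max}(C-\mathcal A^Ty)+\langle b,y\rangle. \tag{1.1}$$

Here $C$ belongs to the space $\mathcal S^n$ of symmetric matrices with the trace inner product, $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear with adjoint $\mathcal A^T$, $b\in\mathbb R^m$, and $\mathcal I$ indexes the inequality constraints of the program. Helmberg and Rendl [7] designed the spectral bundle method for $\mathcal I=\emptyset$. Helmberg and Kiwiel [6] admitted sign constraints by solving each subproblem only approximately, with alternating updates of a matrix and a multiplier vector. Their main theorem [6, Thm 3.6] guarantees convergence for a fixed weight, even with a single update of each per subproblem. Kiwiel [9] later extended the approach to inexact oracles.

The proof in [6] rests on four lemmas. The first supplies saddle-point relations for the two updates. The second follows the trial points and certain intermediate points while the center stays fixed, bounds them and the multipliers, and proves convergence to a proximal point. The other two treat finitely and infinitely many descent steps.

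For bundle methods that solve their subproblems exactly, there are the classical proofs in [2] and [13, Thm 7.16] and the more recent analyses [3, 11, 12]. These also have two levels, with one argument for a run of null steps and another for the sequence of descent steps. The brief route of [11, §4.2], for instance, combines the null step bound of [3] with the convergence theorem for the inexact augmented Lagrangian method. Because they need exact subproblem solutions, these results do not contain the theorem of [6]. Neither does that of [1], where the alternation is continued until it converges and optimal solutions are assumed to exist.

Our proof has one level. We add the gap of the subproblem, the squared distance to a reference point, and a multiple of the objective. This sum satisfies the same inequality after every pair of updates, whatever the algorithm decides to do next. Consequently we never ask whether there are infinitely many descent steps or whether an inner loop ends. We also need no saddle-point theorem, no proximal or intermediate points, and no bounds on multipliers or trial points.

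Several ingredients are known. The gap, and its reduction along a segment after a null step, are classical [8] (see also [3]); this reduction is interpreted as a Frank–Wolfe step in [4, 10]. Paying for an increase in distance with a decrease in the objective is the Fejér-type argument of [2] and [6, Lem. 3.5]. From [6] we also take the joint numbering of inner and outer iterations, the set of reference points, and the use of a cluster point as a reference point. Lyapunov functions that include a subproblem gap occur in the analysis of augmented Lagrangian methods [5]. What we have not seen elsewhere is the function (3.1), together with the cancellation in (3.6)–(3.7) that carries the gap across a descent step.

We recall the method in §2 and give the proof in §3. Inexact null steps and general $a$ and $\mathcal I$ are handled in §4. As in [6, Thm 3.6], the weight is fixed throughout; we do not discuss the weight updates sketched in [6, §4.2]. An appendix collects the notation.

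## 2 The spectral bundle method with bounds

Following [6], we take $a=1$ and $\mathcal I=\{1,\dots,m\}$. Let $Y:=\mathbb R^m_+$, and let $\imath_Y$ be $0$ on $Y$ and $\infty$ elsewhere. The objective

$$f(y):=\lambda_{\max}(C-\mathcal A^Ty)+\langle b,y\rangle+\imath_Y(y)$$

is continuous on $Y$. For $W$ in the compact convex set $\mathcal W:=\{W\succeq0:\operatorname{tr}W=1\}$ and $\eta\in\mathbb R^m_+$, define the affine function

$$f_{W,\eta}(y):=\langle C,W\rangle+\langle b-\eta-\mathcal AW,y\rangle .$$

Since $\lambda_{\max}(X)=\max_{W\in\mathcal W}\langle X,W\rangle$, and $\langle\eta,y\rangle\ge0$ on $Y$, we have

$$f_{W,\eta}\le f\ \text{ on }\mathbb R^m,\qquad f=\max_{W\in\mathcal W}f_{W,0}\ \text{ on }Y. \tag{2.1}$$

Fix a weight $u>0$. The *gap* of an affine minorant $\ell\le f$ at $x\in Y$ is

$$\Delta(x,\ell):=\big[f(x)-\ell(x)\big]+\tfrac1{2u}\|\nabla\ell\|^2. \tag{2.2}$$

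Both terms are nonnegative. The dual function [6, (2.14)] of the subproblem with center $\hat y$ is $\psi(W,\eta)=f(\hat y)-\Delta(\hat y,f_{W,\eta})$. Maximizing $\psi$ therefore means minimizing the gap, and [6, Algorithm 2.2] reads as follows.

**Algorithm 2.1**

*Input:* $y^0\in Y$, $\varepsilon_{\rm opt}\ge0$, $\kappa_{\rm M}\in(0,\infty]$, $\kappa\in(0,1)$, $u>0$.

*Step 0.* Put $k=0$, $\hat y^0=y^0$, $\eta^0=0$, and pick a nonempty closed convex $\widehat{\mathcal W}^0\subseteq\mathcal W$.

*Step 1.* Put $\hat y=\hat y^k$, $\widehat{\mathcal W}=\widehat{\mathcal W}^k$, $\hat\eta=\eta^k$.

- (a) Let $W^+$ minimize $\Delta(\hat y,f_{W,\hat\eta})$ over $W\in\widehat{\mathcal W}$.
- (b) Let $\eta^+$ minimize $\Delta(\hat y,f_{W^+,\eta})$ over $\eta\in\mathbb R^m_+$. Put
$$\ell^+=f_{W^+,\eta^+},\qquad y^+=\hat y-\tfrac1u\nabla\ell^+,\qquad \delta^+=f(\hat y)-\ell^+(y^+).$$
- (c) Stop if $\delta^+\le\varepsilon_{\rm opt}(|f(\hat y)|+1)$.
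- (d) If $\max_{W\in\widehat{\mathcal W}}f_{W,0}(y^+)-\ell^+(y^+)>\kappa_{\rm M}\delta^+$, return to (a) with $\hat\eta=\eta^+$ (*inner repetition*).
- (e) Put $(y^{k+1},W^{k+1},\eta^{k+1})=(y^+,W^+,\eta^+)$.

*Step 2.* Compute $W_S^{k+1}\in\mathcal W$ with $f_{W_S^{k+1},0}(y^{k+1})=f(y^{k+1})$.

*Step 3.* If $f(\hat y^k)-f(y^{k+1})\ge\kappa\delta^+$, put $\hat y^{k+1}=y^{k+1}$ (*descent step*). If not, put $\hat y^{k+1}=\hat y^k$ (*null step*).

*Step 4.* Pick a closed convex $\widehat{\mathcal W}^{k+1}\subseteq\mathcal W$ containing $W^{k+1}$ and $W_S^{k+1}$.

*Step 5.* Return to Step 1 with $k+1$ in place of $k$.

**Remarks 2.2** (i) Write $s=b-\mathcal AW^+$. Up to a constant, Step 1(b) minimizes the separable function $\langle\eta,\hat y\rangle+\frac1{2u}\|s-\eta\|^2$. Hence $\eta^+=\max\{0,s-u\hat y\}$ and $y^+=\max\{0,\hat y-s/u\}$ componentwise, so that

$$y^+\in Y,\qquad\langle\eta^+,y^+\rangle=0. \tag{2.3}$$

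In particular, all centers lie in $Y$.

(ii) Since $\delta^+=f(\hat y)-\ell^+(\hat y)+\frac1u\|\nabla\ell^+\|^2$, we have

$$0\le\Delta(\hat y,\ell^+)\le\delta^+\le2\Delta(\hat y,\ell^+). \tag{2.4}$$

Thus $f(\hat y^k)$ is nonincreasing. If the algorithm stops with $\varepsilon_{\rm opt}=0$, then the gap vanishes. The minorant $\ell^+$ is then the constant $f(\hat y)$, and $\hat y$ is optimal.

## 3 Convergence

Call one execution of Steps 1(a)–(b) a *pass*, and number the passes $j=0,1,\dots$ without regard to $k$. Let $x_j$, $\widehat{\mathcal W}_j$, $W_j$, $\eta_j$, $\ell_j$, $y_j$, $\delta_j$ be the values of $\hat y$, $\widehat{\mathcal W}$, $W^+$, $\eta^+$, $\ell^+$, $y^+$, $\delta^+$ in pass $j$, and let $\Delta_j:=\Delta(x_j,\ell_j)$. For a reference point $z\in Y$, our Lyapunov function is

$$V_j(z):=\Delta_j+\tfrac u2\|x_j-z\|^2+\tfrac2\kappa\big[f(x_j)-f(z)\big]. \tag{3.1}$$

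Its decrease is governed by the constants

$$c:=\min\{\kappa_{\rm M},1-\kappa\}\in(0,1),\qquad M:=\tfrac1{2u}\max_{W,S\in\mathcal W}\|\mathcal A(W-S)\|^2<\infty. \tag{3.2}$$

**Lemma 3.1** *Suppose the algorithm does not stop after pass $j$, and let $z\in Y$ satisfy $f(z)\le f(x_j)$. Then*

$$V_{j+1}(z)\le V_j(z)-ct\Delta_j+Mt^2\qquad\forall t\in[0,1]. \tag{3.3}$$

**Proof.** Write $x,y,\ell,\delta$ for $x_j,y_j,\ell_j,\delta_j$, and let $g:=\nabla\ell=u(x-y)$. Pass $j+1$ always starts with $\hat\eta=\eta_j$ and a convex set $\widehat{\mathcal W}_{j+1}$ containing $W_j$. Its two minimizations give

$$\Delta_{j+1}\le\Delta(x_{j+1},f_{W_{j+1},\eta_j})\le\Delta(x_{j+1},f_{W,\eta_j})\qquad\forall W\in\widehat{\mathcal W}_{j+1}. \tag{3.4}$$

*Null step or inner repetition.* Here $x_{j+1}=x$, so only the first term of (3.1) changes. Some $S\in\widehat{\mathcal W}_{j+1}$ satisfies

$$f_{S,0}(y)-\ell(y)\ge c\delta. \tag{3.5}$$

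For an inner repetition, take a maximizer in Step 1(d). For a null step, take the matrix found in Step 2; the left side is then $\delta-[f(x)-f(y)]>(1-\kappa)\delta$.

Let $d:=f_{S,\eta_j}-\ell$. By (2.3), (3.5) and (2.4), $d(y)\ge c\Delta_j$. The multiplier cancels in the gradient: $\nabla d=\mathcal A(W_j-S)$. Using $W=(1-t)W_j+tS$ in (3.4) and expanding the square in (2.2), we get

$$\begin{aligned}
\Delta_{j+1}\le\Delta(x,\ell+td)&=\Delta_j-t\big[d(x)-\tfrac1u\langle\nabla d,g\rangle\big]+\tfrac{t^2}{2u}\|\nabla d\|^2\\
&=\Delta_j-t\,d(y)+\tfrac{t^2}{2u}\|\nabla d\|^2\\
&\le\Delta_j-ct\Delta_j+Mt^2 .
\end{aligned}$$

*Descent step.* Here $x_{j+1}=y$. Using $W=W_j$ in (3.4) gives

$$\Delta_{j+1}\le f(y)-\ell(y)+\tfrac1{2u}\|g\|^2, \tag{3.6}$$

and expanding the square of $x-z=(y-z)+g/u$ gives

$$\tfrac u2\|y-z\|^2-\tfrac u2\|x-z\|^2=\ell(z)-\ell(y)-\tfrac1{2u}\|g\|^2. \tag{3.7}$$

When these are added, the terms in $g$ cancel. As $f(y)\le f(x)$ and $\ell(z)\le f(z)\le f(x)$, the descent test yields

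$$\Delta_{j+1}+\tfrac u2\|y-z\|^2-\tfrac u2\|x-z\|^2\le2\big[f(x)-\ell(y)\big]=2\delta\le\tfrac2\kappa\big[f(x)-f(y)\big].$$

This says $V_{j+1}(z)\le V_j(z)-\Delta_j$, which implies (3.3) because $ct\le1$. □

The theorem of Helmberg and Kiwiel follows. We state it for passes, so that it includes the case of an endless inner loop.

**Theorem 3.2** *Suppose Algorithm 2.1 does not stop. Then $f(x_j)\downarrow\inf f$, and either $x_j\to\bar y\in\operatorname{Argmin}f$, or $\operatorname{Argmin}f=\emptyset$ and $\|x_j\|\to\infty$. In particular, if $k\to\infty$, the same holds for $\{\hat y^k\}$. If $k$ stays bounded, the last center $\hat y^k$ minimizes $f$.*

**Proof.** Let $T:=\{z\in Y:f(z)\le f(x_j)\ \forall j\}$. This set contains every minimizer of $f$. It also contains every cluster point of $\{x_j\}$, because $f$ is continuous on the closed set $Y$ and $f(x_j)$ is nonincreasing.

If $T=\emptyset$, there is thus no minimizer and no cluster point, so $\|x_j\|\to\infty$. Moreover, each $z\in Y$ has $f(x_j)<f(z)$ for some $j$, whence $f(x_j)\downarrow\inf f$.

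Now let $T\ne\emptyset$. For any $z\in T$, the three terms of $V_j(z)$ are nonnegative, and $V_j(z)$ is nonincreasing by (3.3) with $t=0$. Hence $\{x_j\}$ is bounded and $V_j(z)-V_{j+1}(z)\to0$. Then (3.3) gives $\limsup_j\Delta_j\le Mt/c$ for every $t\in(0,1]$, so $\Delta_j\to0$.

Let $\bar y\in T$ be a cluster point of $\{x_j\}$. Along a subsequence with limit $\bar y$, all three terms of $V_j(\bar y)$ tend to zero. By monotonicity the whole sequence $V_j(\bar y)$ tends to zero, so $x_j\to\bar y$ and $f(x_j)\downarrow f(\bar y)$. Finally, $\Delta_j\to0$ means that $f(x_j)-\ell_j(x_j)\to0$ and $\nabla\ell_j\to0$. Therefore, for every $y$,

$$f(y)\ge\ell_j(y)=\ell_j(x_j)+\langle\nabla\ell_j,y-x_j\rangle\to f(\bar y),$$

and $\bar y\in\operatorname{Argmin}f$.

If $k\to\infty$, then $\{\hat y^k\}$ is a subsequence of $\{x_j\}$. Otherwise $x_j$ eventually equals the last center. □

**Remarks 3.3** (i) If the algorithm does not stop and $f$ has a minimizer, then the trial points of all passes also converge to $\bar y$, since $\frac u2\|y_j-x_j\|^2\le\Delta_j\to0$.

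(ii) Suppose $f$ has a minimizer $z$ and $\varepsilon:=\varepsilon_{\rm opt}>0$. By (2.4), every pass that fails the stopping test has $\Delta_j>\varepsilon/2$. For $t=c\varepsilon/(c\varepsilon+4M)$ we have $Mt\le c\varepsilon/4$, so (3.3) gives $V_j(z)-V_{j+1}(z)\ge tc\varepsilon/4$. Hence the algorithm stops after at most

$$1+\frac{4(c\varepsilon+4M)}{c^2\varepsilon^2}\,V_0(z)$$

passes, inner repetitions included.

## 4 Modifications

### 4.1 Inexact null steps

The variant in [6, §4.1] fixes $\bar\kappa\in[\kappa,1)$ and allows a null step with any $W_S^{k+1}\in\mathcal W$ for which

$$f(\hat y^k)-f_{W_S^{k+1},0}(y^{k+1})\le\bar\kappa\delta^+. \tag{4.1}$$

Descent steps must still satisfy the inequality in Step 3. Our proof used the null step condition only to obtain (3.5). With $S=W_S^{k+1}$, condition (4.1) reads $f_{S,0}(y)-\ell(y)\ge(1-\bar\kappa)\delta$. Thus all of §3 holds for this variant with $c=\min\{\kappa_{\rm M},1-\bar\kappa\}$.

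### 4.2 General trace and equality constraints

For general $a>0$ in (1.1), replace $C$ and $\mathcal A$ by $aC$ and $a\mathcal A$. For general $\mathcal I$, let $Y=\{y:y_{\mathcal I}\ge0\}$ and require $\eta_i=0$ for $i\notin\mathcal I$. Then (2.1) still holds. The formulas of Remark 2.2(i) apply to the coordinates in $\mathcal I$ and again give (2.3), so §3 needs no change.

## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal W$, $\widehat{\mathcal W}$ | trace-one positive semidefinite matrices, and the subset defining the model |
| $f_{W,\eta}$ | affine function below $f$, see (2.1) |
| $k$, $j$ | counters of outer iterations and of passes |
| $\hat y^k$, $x_j$ | center in iteration $k$ and in pass $j$ |
| $\ell_j$, $y_j$ | minorant $f_{W_j,\eta_j}$ and trial point $x_j-\nabla\ell_j/u$ |
| $\delta_j$ | predicted decrease $f(x_j)-\ell_j(y_j)$ |
| $\Delta_j$ | gap of $\ell_j$ at $x_j$, see (2.2) |
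| $V_j(z)$, $c$, $M$ | Lyapunov function (3.1) and constants (3.2) |
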